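# A COUPLED RESIDUAL FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS OVER SYMMETRIC CONES: STABILITY, ERROR BOUNDS AND NEWTON-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We develop a local theory for Karush–Kuhn–Tucker (KKT) systems of generalized Nash equilibrium problems with inequality, second-order cone and semidefinite constraints. The constraints may be shared in any pattern, and solutions need be neither isolated nor strictly complementary. The theory rests on a closed-form residual that couples the players through the sum of the squares of their multipliers. It gives the distance to the complementarity set within a factor $\sqrt3$, whatever the dimension and the number of players. For $C^1$ data, the error bound in this residual is equivalent to upper Lipschitz stability under canonical perturbations that keep shared constraints shared. For inequality constraints, this disproves a conjecture of Izmailov and Solodov. For matrix constraints, the usual natural residual cannot replace the new one. For $C^2$ data, a full row rank condition is necessary and sufficient for differentiable stability of the solution set, and implies the error bound. For $C^\infty$ data, it holds at every KKT point of almost every canonically perturbed problem. Under this condition, and with Lipschitzian second derivatives, a method that solves one linear system per iteration converges locally quadratically.

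## 1 Introduction

We consider the generalized Nash equilibrium problem (GNEP) in which player $j=1,\ldots,N$ solves

$$\text{minimize}_{x_j}\ f_j(x)\qquad\text{subject to}\quad \pi_j g(x)\in K. \tag{1.1}$$

Here $x=(x_1,\ldots,x_N)\in\mathbb R^n$, the mapping $g$ takes values in a Euclidean Jordan algebra $V$, and $K$ is the cone of squares of $V$. The algebra is a direct sum of simple ideals, which we call *blocks*. The sum of the blocks that constrain player $j$ is denoted by $I_j$, and $\pi_j$ is the orthogonal projector onto $I_j$. Every block constrains at least one player.

The reader may think of block-diagonal symmetric matrices, with $K$ the positive semidefinite ones. Second-order cones are covered as well. When all blocks are one-dimensional, $K=\mathbb R^m_+$ and (1.1) is the usual inequality-constrained GNEP [10].

Set $Z=V\times I_1\times\cdots\times I_N$ and

$$\Gamma=\{z=(y,\mu_1,\ldots,\mu_N)\in Z\mid y\in K,\ \mu_j\in K,\ \langle y,\mu_j\rangle=0\ \ \forall j\}.$$

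With $u=(x,\mu)$, the players' KKT conditions form the system

$$F(u)=0,\quad (g(x),\mu)\in\Gamma,\qquad\text{where}\quad F_j(u)=\frac{\partial f_j}{\partial x_j}(x)-\Big(\frac{\partial g}{\partial x_j}(x)\Big)^{*}\mu_j. \tag{1.2}$$

These conditions are necessary for an equilibrium under playerwise constraint qualifications, and sufficient under playerwise convexity. All our results concern (1.2) and its solution set $\bar U$.

For $\sigma=(a,b)\in\mathbb R^n\times V$, let $U(\sigma)$ be the solution set of the canonically perturbed system

$$F(u)=a,\qquad (g(x)-b,\mu)\in\Gamma. \tag{1.3}$$

All players see the same $b$, so shared constraints remain shared. We call $\bar u\in\bar U$ *upper Lipschitz stable* if $\operatorname{dist}(u,\bar U)=O(\|\sigma\|)$ for $u\in U(\sigma)$ as $(u,\sigma)\to(\bar u,0)$.

Let $[\,\cdot\,]_+$ be the projection onto $K$. The *natural residual* of (1.2) is

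$$\Phi(u)=\big(F(u),\varphi(g(x),\mu)\big),\qquad \varphi_j(y,\mu)=\pi_jy-[\pi_jy-\mu_j]_+. \tag{1.4}$$

For inequalities, $\varphi_j$ is the componentwise minimum of $\pi_jy$ and $\mu_j$. The associated error bound is

$$\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|)\quad\text{as } u\to\bar u. \tag{1.5}$$

For mixed complementarity problems, this error bound is equivalent to upper Lipschitz stability [12, Theorem 2]. Izmailov and Solodov [15] proved (1.5) for shared inequality constraints under a full row rank condition, without the strict complementarity used in [9]. They deduced stability and quadratic convergence of the LP-Newton method [8]. They also conjectured, just before their Corollary 3.1, that for GNEP stability does not in general imply (1.5).

Other sufficient conditions for error bounds with inequality constraints appear in [7, 13], and for semistable solutions in [5]. The generic structure of the solution set in that setting is studied in [6]. For conic constraints, Tang and Zhang [17] characterize the Aubin property and isolated calmness. In their general model each player's constraint is perturbed separately, and their results on shared constraints concern equal multipliers. We do not know of an error bound theory for shared conic constraints with unequal multipliers.

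We obtain the following results.

1. For $C^1$ data, upper Lipschitz stability is equivalent to an error bound in a new, explicit residual (Theorem 3.1). For inequalities this residual is equivalent to $\|\Phi\|$, so the conjecture of [15] is false. For a shared $2\times2$ matrix inequality, stability does not imply (1.5) (Example 3.1).
2. For $C^2$ data, a rank condition characterizes differentiable stability of the solution set and implies the new error bound (Theorem 3.2). For inequalities it is exactly the condition of [15].
3. For $C^\infty$ data and almost every $\sigma$, this condition holds at every solution of (1.3) (Theorem 3.3). This is a counterpart for games of the genericity theorem for semidefinite programs in [1], although strict complementarity is no longer generic.
4. Under the rank condition, with Lipschitzian second derivatives, a method based on linear systems converges locally quadratically (Theorem 4.1). Stability alone suffices if nonconvex subproblems are allowed (Theorem 4.2).

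Section 2 studies the set $\Gamma$, with no reference to a game. Section 3 treats stability and error bounds, and Section 4 treats Newton-type methods.

We next fix notation. The Jordan product is $v\circ h$, the unit is $e$, and $\langle v,h\rangle=\operatorname{tr}(v\circ h)$. Product spaces carry the Euclidean product norm. The operators $L(v)h=v\circ h$ and $P(v)=2L(v)^2-L(v^2)$ are self-adjoint and preserve blocks. For matrices, $L(v)h=(vh+hv)/2$ and $P(v)h=vhv$.

We write $[v]_-=[-v]_+$ and $|v|=[v]_++[v]_-$. For $v\in K$, $\operatorname{supp}v$ is the sum of the spectral idempotents of the positive eigenvalues of $v$; for matrices, it is the projector onto the range. The cone $K$ is self-dual. We use the following standard facts [11, Chapters II–IV].

**(J1)** For an idempotent $c$, the space $V$ is the orthogonal sum of the eigenspaces $V_1(c)$, $V_{1/2}(c)$, $V_0(c)$ of $L(c)$. The spaces $V_1(c)$ and $V_0(c)$ are subalgebras that annihilate each other, and multiplication by their elements preserves $V_{1/2}(c)$. The orthogonal projectors onto them are $P(c)$ and $P(e-c)$, and both map $K$ into $K$. If $v\in V_i(c)$ with $i\in\{0,1\}$, then $\operatorname{im}P(v)\subset V_i(c)$.

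**(J2)** If $v\in K$ and $c=\operatorname{supp}v$, then $\ker L(v)=V_0(c)$ and $\operatorname{im}P(v)=V_1(c)$. For $v,h\in K$, we have $\langle v,h\rangle=0$ if and only if $v\circ h=0$. Such a pair is called *complementary*.

**(J3)** For every $v$, the operator $\exp L(v)$ maps $K$ onto $K$.

**(J4)** If $p,\hat p$ are nonzero orthogonal idempotents in one block, then $V_{1/2}(p)\cap V_{1/2}(\hat p)\ne\{0\}$. The exponential of any commutator $L(h)L(p)-L(p)L(h)$ is an orthogonal automorphism of $V$.

For $z=(y,\mu)$ we always write $s=\sum_j\mu_j$, and similarly $\bar s$ for $\bar z$. By the Moreau decomposition,

$$\big(\pi_jy-\varphi_j(z),\ \mu_j-\varphi_j(z)\big)\ \text{ is a complementary pair for each } j. \tag{1.6}$$

## 2 An error bound for complementarities with a common argument

Relation (1.6) corrects each complementarity separately, but it moves $y$ to a different point for each player. We need one correction that serves all players.

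For $z=(y,\mu)\in Z$, set

$$A=[y]_+^2,\qquad B=\sum_j[\mu_j]_+^2,$$

and define the *coupled residual* $\rho(z)\ge0$ by

$$\rho(z)^2=\|[y]_-\|^2+\sum_j\|[\mu_j]_-\|^2+\tfrac12\operatorname{tr}\big(A+B-|A-B|\big). \tag{2.1}$$

With $c_*=\operatorname{supp}[A-B]_+$, define also

$$\Pi(z)=\big(P(c_*)[y]_+,\ P(e-c_*)[\mu_1]_+,\ \ldots,\ P(e-c_*)[\mu_N]_+\big).$$

Both are computed from $N+2$ spectral decompositions.

**Theorem 2.1** *For every $z\in Z$ it holds that $\Pi(z)\in\Gamma$ and*

$$\rho(z)\le\operatorname{dist}(z,\Gamma)\le\|z-\Pi(z)\|\le\sqrt3\,\rho(z).$$

**Proof.** For an idempotent $c$, let

$$\chi(c)=\langle A,e-c\rangle+\langle B,c\rangle=\operatorname{tr}A-\langle A-B,c\rangle.$$

Since $c$ and $e-c$ belong to $K$, we have $\langle A-B,c\rangle\le\operatorname{tr}[A-B]_+$, with equality at $c_*$. Hence

$$\min_c\chi(c)=\chi(c_*)=\tfrac12\operatorname{tr}\big(A+B-|A-B|\big). \tag{2.2}$$

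Let $\mathcal K=Z\cap K^{N+1}$, and let $z_+=([y]_+,[\mu_1]_+,\ldots,[\mu_N]_+)$ be the projection of $z$ onto $\mathcal K$. Then $\rho(z)^2=\|z-z_+\|^2+\chi(c_*)$.

Consider the subspaces $Z_c=Z\cap(V_1(c)\times V_0(c)^N)$. By (J2), $\Gamma$ is the union of the sets $Z_c\cap\mathcal K$ over all idempotents $c$. By (J1), $\Pi(z)$ is the projection of $z_+$ onto $Z_{c_*}$ and lies in $\mathcal K$. Thus $\Pi(z)\in\Gamma$.

If $v=v_1+v_{1/2}+v_0$ is the decomposition in (J1), then

$$\langle v^2,c\rangle=\langle v,L(c)v\rangle=\|v_1\|^2+\tfrac12\|v_{1/2}\|^2,\qquad \operatorname{dist}(v,V_0(c))^2=\|v_1\|^2+\|v_{1/2}\|^2.$$

Apply this to each $[\mu_j]_+$, and to $[y]_+$ with $e-c$ in place of $c$. Summing gives

$$\chi(c)\le\operatorname{dist}(z_+,Z_c)^2\le2\chi(c). \tag{2.3}$$

For any $z'\in\Gamma\subset\mathcal K$, the projection inequality for the convex set $\mathcal K$, together with (2.2) and (2.3), yields

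$$\|z-z'\|^2\ge\|z-z_+\|^2+\|z_+-z'\|^2\ge\rho(z)^2.$$

Finally, $\|z-\Pi(z)\|\le\|z-z_+\|+\sqrt{2\chi(c_*)}\le\sqrt3\,\rho(z)$ by the Cauchy–Schwarz inequality. ∎

The sets $Z_c\cap\mathcal K$ play the role of the branches in [15, Lemma 2.1]. There is now a continuum of them in general, but (2.3) turns the search for a nearly closest branch into an eigenvalue problem. For matrices, identity (2.2) is Helstrom's formula from quantum hypothesis testing [14].

We next compare $\rho$ with $r(z)=\|\varphi(z)\|$. Call a block *exceptional* at $\bar z\in\Gamma$ if all of the following hold:

- it is shared by at least two players;
- $\bar y+\bar s$ is not invertible in this block;
- $\bar y$ has at least two zero eigenvalues in this block.

One-dimensional blocks are never exceptional.

**Lemma 2.1** *As $z\to\bar z\in\Gamma$, it holds that $r(z)=O(\rho(z))$ and $\rho(z)=O(r(z)^{1/2})$. If no block is exceptional at $\bar z$, then $\rho(z)=O(r(z))$.*

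**Proof.** The function $r$ is Lipschitz-continuous and vanishes exactly on $\Gamma$. The first estimate thus follows from Theorem 2.1, and we may assume $r=r(z)>0$.

By (1.6), the negative parts in (2.1) have norm $O(r)$. The polynomial $(v,h)\mapsto\langle v^2,h^2\rangle$ is nonnegative and vanishes at complementary pairs, so its gradient vanishes there too. Hence (1.6) also gives $\langle A,B\rangle=O(r^2)$.

For $\kappa>0$, let $c$ be the sum of the spectral idempotents of $A$ whose eigenvalues exceed $\kappa$, and let $A_0=P(e-c)A$. Since $A-\kappa c\in K$,

$$\chi(c)\le\operatorname{tr}A_0+\langle A,B\rangle/\kappa,\qquad \operatorname{tr}A_0\le\kappa\operatorname{tr}e. \tag{2.4}$$

Taking $\kappa=r$ proves the second estimate.

Both $\rho^2$ and $r^2$ are sums over blocks. For the last assertion we may therefore consider a single block and the players constrained by it. If there is only one such player, the assertion follows from (1.6) and Theorem 2.1.

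Suppose that $\bar y+\bar s$ is invertible. Then so is $\bar y^2+\sum_j\bar\mu_j^2$, because squaring preserves supports. Fix $\kappa>0$ such that $A+B-2\kappa e\in K$ for all $z$ near $\bar z$. Then

$$2\kappa\operatorname{tr}A_0\le\langle A_0,A+B\rangle\le\kappa\operatorname{tr}A_0+\langle A,B\rangle,$$

and (2.4) gives $\chi(c)=O(r^2)$.

In the remaining case, $\bar y$ has exactly one zero eigenvalue. The spectral idempotent $p(v)$ of the smallest eigenvalue of $v$ is then smooth near $\bar y$. Denote the pairs in (1.6) by $(y_j,\nu_j)$. Complementarity implies that $\nu_j=\|\nu_j\|p(y_j)$, and that $y_j$ is singular whenever $\nu_j\neq0$. Choose $l$ with $\nu_l\ne0$, or any $l$ if there is none. Then $(y_l,(\|\nu_j\|p(y_l))_j)$ lies in $\Gamma$ and is within $O(r)$ of $z$. ∎

The set $\Gamma$ is in general not a manifold, but it has an explicit family of smooth self-maps. For $z\in Z$ and $\xi=(\xi_0,\ldots,\xi_N)\in V^{N+1}$, define

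$$R(z,\xi)=\Big(\exp(L(\xi_0))\,y,\ \big(\exp(-L(\xi_0))\exp(L(P(s)\xi_j))\,\mu_j\big)_{j=1}^N\Big). \tag{2.5}$$

Then $R(z,0)=z$, and the derivative of $R(z,\cdot)$ at $0$ is

$$D(z)\xi=\Big(\xi_0\circ y,\ \big((P(s)\xi_j-\xi_0)\circ\mu_j\big)_{j=1}^N\Big). \tag{2.6}$$

The variable $\xi_0$ moves $y$ and all the multipliers together. The variable $\xi_j$ moves $\mu_j$ inside the face of $K$ generated by all the multipliers.

The next lemma shows that these maps account for the values of every continuous velocity field on $\Gamma$. A *curve* always means a $C^1$ curve defined on an open interval around $0$.

**Lemma 2.2** *Let $\bar z\in\Gamma$.*

*(a) If $z\in\Gamma$, then $R(z,\xi)\in\Gamma$ for all $\xi$. Conversely, if $(z,\xi)$ is close enough to $(\bar z,0)$ and $R(z,\xi)\in\Gamma$, then $z\in\Gamma$.*

*(b) If $z(t)$ is a curve in $\Gamma$ and $\operatorname{supp}s(t)$ is differentiable at $0$, then $z'(0)\in\operatorname{im}D(z(0))$.*

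*(c) Let $X$ be a continuous mapping from a neighborhood of $\bar z$ in $\Gamma$ to $Z$. Suppose that each $X(z)$ is the velocity at $z$ of a curve in $\Gamma$. Then $X(\bar z)\in\operatorname{im}D(\bar z)$.*

**Proof.** (a) Let $\Lambda(\mu)=(\exp(L(P(s)\xi_j))\mu_j)_j$. By (J3), $z\in\mathcal K$ if and only if $R(z,\xi)\in\mathcal K$, so assume both. Set $c=\operatorname{supp}y$ and $M=\prod_j(I_j\cap V_0(c))$.

By (J2), $z\in\Gamma$ if and only if $\mu\in M$. Since $L(\xi_0)$ is self-adjoint, $R(z,\xi)\in\Gamma$ if and only if $\Lambda(\mu)\in M$. By (J1), $\Lambda(M)\subset M$, which proves the first assertion.

For the converse, let $\tilde\mu$ be the projection of $\mu$ onto $M$, so that $\|\tilde\mu\|\le\|\mu\|$. For small $\xi$, the mapping $\Lambda-\mathrm{id}$ has Lipschitz constant at most $1/2$ on the ball of radius $\|\bar\mu\|+1$ about the origin. Since $\Lambda(\mu)-\Lambda(\tilde\mu)\in M$,

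$$0=\langle\mu-\tilde\mu,\Lambda(\mu)-\Lambda(\tilde\mu)\rangle\ge\tfrac12\|\mu-\tilde\mu\|^2.$$

Hence $\mu\in M$.

For (b) and (c) we need an observation. Let $W$ be $V_0(c)$ or $V_1(c)$ for some idempotent $c$, and let $v(t)$ be a curve in $K$ with $v(0)\in W$. Then

$$\text{the projection of } v'(0) \text{ onto } W \text{ belongs to } L(v(0))W. \tag{2.7}$$

Indeed, by (J2) applied in $W$, the kernel of the self-adjoint operator $L(v(0))|_W$ is a subalgebra, so it is spanned by elements $q\in K$. For each of them, $\langle v(t),q\rangle$ attains its minimum at $t=0$. Thus $v'(0)$ is orthogonal to this kernel.

(b) Write $c(t)=\operatorname{supp}s(t)$, and omit the argument $t=0$. By (J2),

$$c(t)^2=c(t),\qquad c(t)\circ y(t)=0,\qquad c(t)\circ\mu_j(t)=\mu_j(t).$$

Differentiating the first identity gives $c'\in V_{1/2}(c)$, so $c'\circ y$ and $c'\circ\mu_j$ lie in $V_{1/2}(c)$. Differentiating the other two then gives

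$$y'=P(e-c)y'-2c'\circ y,\qquad \mu_j'=P(c)\mu_j'+2c'\circ\mu_j.$$

By (2.7), $P(e-c)y'=h_0\circ y$ and $P(c)\mu'_j=h_j\circ\mu_j$ for some $h_0\in V_0(c)$ and $h_j\in V_1(c)=\operatorname{im}P(s)$. Take $\xi_0=h_0-2c'$, and $\xi_j$ with $P(s)\xi_j=h_j$. Since $h_0\circ\mu_j=0$, we get $z'=D(z)\xi$.

(c) Let $c=\operatorname{supp}\bar s$. For small $\varepsilon>0$, let $z^\varepsilon=(\bar y+\varepsilon(e-c),\bar\mu)\in\Gamma$. For $z\in\Gamma$ near $z^\varepsilon$, the element $s-y$ is invertible and

$$\operatorname{supp}s=\tfrac12\big(e+\operatorname{sign}(s-y)\big).$$

The right-hand side is smooth in $z$, so (b) gives $X(z^\varepsilon)\in\operatorname{im}D(z^\varepsilon)$.

The multiplier components of $D(z^\varepsilon)$ coincide with those of $D(\bar z)$. Letting $\varepsilon\to0$, we conclude that $X(\bar z)-D(\bar z)\xi=(h,0)$ for some $\xi$ and some $h\in V$.

Both $X(\bar z)$ and $D(\bar z)\xi$ are velocities of curves in $\Gamma$, the latter by (a). Differentiating $y\circ s=0$ along the two curves and subtracting gives $h\circ\bar s=0$, that is, $h\in V_0(c)$. Applying (2.7) to both curves then gives $h=h_0\circ\bar y$ with $h_0\in V_0(c)$. Therefore $(h,0)=D(\bar z)(h_0,0,\ldots,0)$. ∎

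## 3 Error bounds and stability for GNEP

Define the coupled residual of (1.2) by

$$\Psi(u)=\|F(u)\|+\rho(g(x),\mu).$$

**Theorem 3.1** *Let $\bar u=(\bar x,\bar\mu)\in\bar U$, and let $f_1,\ldots,f_N$ and $g$ be $C^1$ near $\bar x$. Then $\bar u$ is upper Lipschitz stable if and only if*

$$\operatorname{dist}(u,\bar U)=O(\Psi(u))\quad\text{as } u\to\bar u. \tag{3.1}$$

**Proof.** If $u\in U(a,b)$, then $\Psi(u)\le\|a\|+\|b\|$ by Theorem 2.1. Hence (3.1) implies stability.

Conversely, take $u=(x,\mu)$ near $\bar u$, and set

$$(\tilde y,\tilde\mu)=\Pi(g(x),\mu),\qquad \tilde u=(x,\tilde\mu),\qquad \sigma=(F(\tilde u),\,g(x)-\tilde y).$$

Then $\tilde u\in U(\sigma)$. The mapping $F$ is affine in $\mu$ with locally bounded coefficients, so Theorem 2.1 gives $\|\tilde u-u\|+\|\sigma\|=O(\Psi(u))$. In particular, $(\tilde u,\sigma)\to(\bar u,0)$ as $u\to\bar u$. By stability,

$$\operatorname{dist}(u,\bar U)\le\|u-\tilde u\|+O(\|\sigma\|)=O(\Psi(u)).\qquad ∎$$

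Combining this with Lemma 2.1 gives the following.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, upper Lipschitz stability implies that $\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|^{1/2})$ as $u\to\bar u$. If no block is exceptional at $(g(\bar x),\bar\mu)$, then stability is equivalent to (1.5). In particular, the equivalence holds at every solution when $K=\mathbb R^m_+$.*

Up to the signs of $g$ and $b$, system (1.3) with two players and shared inequalities is system (3.13) of [15]. The last assertion therefore disproves the conjecture made there.

**Remark 3.1** The proof of Theorem 3.1 follows the standard pattern for complementarity problems (cf. [12]); the new ingredient is $\Pi$. With (1.6) in place of $\Pi$, the same argument shows that (1.5) is equivalent to stability when each player's copy of the constraint is perturbed independently. Example 3.1 below shows that this is a strictly stronger property for matrix constraints.

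We turn to a verifiable condition. Introduce a slack variable $y$, and set

$$w=(x,z)=(x,y,\mu),\qquad \Omega=\mathbb R^n\times\Gamma,\qquad H(w)=(F(x,\mu),\,g(x)-y).$$

The set $S(\sigma)=\{w\in\Omega\mid H(w)=\sigma\}$ is a copy of $U(\sigma)$, with $y=g(x)-b$. We write $\bar z=(g(\bar x),\bar\mu)$ and $\bar w=(\bar x,\bar z)$.

For $C^2$ data and $\eta=(d,\xi)\in\mathbb R^n\times V^{N+1}$, define

$$G(w,\eta)=(x+d,\,R(z,\xi)),\qquad J(w)\eta=H'(w)\big(d,\,D(z)\xi\big).$$

Thus $J(w)$ is the derivative of $H(G(w,\cdot))$ at $0$. We call $\bar u$ *regular* if $J(\bar w)$ has full row rank, that is, maps onto $\mathbb R^n\times V$.

For $K=\mathbb R^m_+$, the space $\operatorname{im}D(\bar z)$ consists of the vectors supported on the positive entries of $\bar z$. Eliminating the slacks of inactive constraints shows that, in the setting of [15], regularity is the full row rank of the matrix (3.6) of that paper.

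We call $\bar u$ *differentiably stable* if there is a $C^1$ mapping $\Theta$, defined near $(\bar w,0)$, such that $\Theta(w,0)=w$ and, for all $\sigma'$,

$$w\in S(\sigma')\ \Longrightarrow\ \Theta(w,\sigma)\in S(\sigma'+\sigma). \tag{3.2}$$

In other words, all nearby solutions can be continued jointly and differentiably as the parameter changes.

**Theorem 3.2** *Let the data be $C^2$ near $\bar x$. A solution $\bar u$ of (1.2) is regular if and only if it is differentiably stable. In this case, $\bar u$ is upper Lipschitz stable and (3.1) holds. Moreover, $\Theta$ can be chosen so that (3.2) is an equivalence. Thus, for small $\sigma$, the local diffeomorphism $\Theta(\cdot,\sigma)$ carries $S(0)$ onto $S(\sigma)$ near $\bar w$.*

**Proof.** Suppose that $\bar u$ is regular, and let $Q$ be a right inverse of $J(\bar w)$. Consider the equation

$$H(G(w,Q\zeta))=H(w)+\sigma.$$

Its derivative in $\zeta$ at $(w,\sigma,\zeta)=(\bar w,0,0)$ is the identity. The implicit function theorem gives a $C^1$ solution $\zeta(w,\sigma)$, and $\zeta(w,0)=0$ by uniqueness. Set $\Theta(w,\sigma)=G(w,Q\zeta(w,\sigma))$. By Lemma 2.2(a), (3.2) holds as an equivalence near $(\bar w,0)$.

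If $w\in S(\sigma)$ is near $\bar w$, then $\Theta(w,-\sigma)$ belongs to $S(0)$ and is within $O(\|\sigma\|)$ of $w$. This proves upper Lipschitz stability, and Theorem 3.1 gives (3.1).

Conversely, let $\Theta$ satisfy the definition of differentiable stability, and fix any $\sigma$. For $z\in\Gamma$ near $\bar z$, the curve $t\mapsto\Theta((\bar x,z),t\sigma)$ lies in $\Omega$. Its velocity $(d(z),X(z))$ at $t=0$ is continuous in $z$, so $X(\bar z)\in\operatorname{im}D(\bar z)$ by Lemma 2.2(c). Differentiating $H(\Theta(\bar w,t\sigma))=t\sigma$ gives

$$\sigma=H'(\bar w)(d(\bar z),X(\bar z))\in\operatorname{im}J(\bar w).$$

Hence $J(\bar w)$ is onto. ∎

Deriving triviality of a family from transversality to vector fields tangent to a singular set is a familiar idea in singularity theory [4]. Lemma 2.2 identifies the values of these fields for $\Gamma$.

System (1.3) is itself the KKT system of the game with data $f_j(x)-\langle a_j,x_j\rangle$ and $g(x)-b$. All the notions above therefore apply to it.

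**Theorem 3.3** *Let $f_1,\ldots,f_N$ and $g$ be $C^\infty$ on $\mathbb R^n$. For Lebesgue almost every $\sigma$, every solution of (1.3) is regular. Consequently, it is differentiably stable and satisfies the error bound (3.1) for the perturbed game.*

**Proof.** An idempotent $c$ equals $\operatorname{supp}s$ if and only if $\ker L(c)=\ker L(s)$. By the Tarski–Seidenberg theorem, the set

$$\{(z,c)\mid z\in\Gamma,\ c=\operatorname{supp}s\}$$

is therefore semialgebraic. Every semialgebraic set is a finite union of $C^\infty$ submanifolds [3, Proposition 2.9.10]; denote these by $M_1,\ldots,M_l$.

By Sard's theorem, almost every $\sigma$ is a regular value of all the mappings

$$\mathbb R^n\times M_i\ni(x,z,c)\mapsto H(x,z).$$

Take such a $\sigma$, any $w=(x,z)\in S(\sigma)$, and $i$ with $(z,\operatorname{supp}s)\in M_i$. By Lemma 2.2(b), the $z$-component of each tangent vector to $M_i$ at this point belongs to $\operatorname{im}D(z)$. Hence $J(w)$ is onto. ∎

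**Remark 3.2** Regularity limits the failure of strict complementarity without excluding it. Let all players share one real $m\times m$ matrix inequality. Let $\bar y$, $\bar s$ and $\bar\mu_j$ have ranks $p$, $k$ and $k_j$. Set $\delta=m-p-k$ and $T(i)=i(i+1)/2$.

Split $\mathbb R^m$ into the range of $\bar y$, the range of $\bar s$, and their common kernel. Counting the matrix entries that act in (2.6) gives

$$\dim\operatorname{im}D(\bar z)\le T(p)+pk+p\delta+k\delta+\sum_j\big(T(k)-T(k-k_j)\big).$$

At a regular solution this dimension is at least $T(m)$, so

$$T(\delta)+\sum_jT(k-k_j)\le(N-1)\,T(k).$$

For $N=1$ this forces $\delta=0$, as in [1]. Example 3.1 has $N=2$ and $\delta=1$, and attains equality.

We can now determine at which regular solutions the natural residual would have sufficed.

**Proposition 3.1** *Let the data be $C^2$ near $\bar x$, and let $\bar u$ be regular. Then (1.5) holds if and only if no block is exceptional at $\bar z$.*

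**Proof.** Sufficiency follows from Theorem 3.2 and Corollary 3.1.

Suppose that some block is exceptional and is shared by players 1 and 2. Let $c$ be the component of $e-\operatorname{supp}\bar y$ in this block. Choose a primitive idempotent $p$ in the block with $\langle p,\bar y+\bar s\rangle=0$. Then $\hat p=c-p$ is a nonzero idempotent orthogonal to $p$.

By (J4), there is a nonzero $h\in V_{1/2}(p)\cap V_{1/2}(\hat p)\subset V_1(c)$. The automorphisms

$$O_\theta=\exp\big(\theta(L(h)L(p)-L(p)L(h))\big)$$

fix $\bar y$, $c$ and the other blocks, and $O_\theta p=p+\theta h/4+O(\theta^2)$.

An element of $K\cap V_1(c)$ orthogonal to both $\hat p$ and $O_\theta\hat p$ is a multiple of both $p$ and $O_\theta p$. For small $\theta>0$ it is therefore zero. Hence there is $\kappa=\kappa(\theta)>0$ with

$$\theta(\hat p+O_\theta\hat p)-\kappa p\in K. \tag{3.3}$$

Let $\nu_j=\exp(L(P(\bar s)\xi_j))\bar\mu_j$. By (J1)–(J3), each $\nu_j$ is complementary to $\bar y+p$. Define

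$$\hat z=(\bar y+tp,\ \nu_1+\theta\hat p,\ O_\theta(\nu_2+\theta\hat p),\ \nu_3,\ldots,\nu_N).$$

Let $z=(y,\mu)$ be obtained from $\hat z$ by applying $\exp L(\xi_0)$ to the first component and its inverse to the others. This linear transformation maps $\Gamma$ onto itself.

For $t=\theta=0$ we have $z=R(\bar z,\xi)$. By regularity and the implicit function theorem, for all small $t,\theta>0$ we can choose $(x,\xi)$ with $H(x,z)=0$, in such a way that $(x,\xi)\to(\bar x,0)$ as $(t,\theta)\to0$. Put $u=(x,\mu)$.

All multipliers except $\mu_2$ are complementary to $y=g(x)$, while $\mu_2$ is complementary to $\exp(L(\xi_0))(\bar y+tO_\theta p)$. Therefore $\|\Phi(u)\|\le Ct\theta$, with $C$ independent of $t$ and $\theta$.

Now fix $\theta$, and suppose that some $z'=(y',\mu')\in\Gamma$ satisfies $\|z'-\hat z\|\le t/2$. Then $\langle y',p\rangle\ge t/2$, since $\|p\|=1$. Also $\langle\bar y,\hat s\rangle=0$, and $\hat s-\kappa p\in K$ by (3.3). Thus

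$$0=\langle y',s'\rangle=\langle y',\hat s\rangle+\langle\bar y,s'\rangle+\langle y'-\bar y,s'-\hat s\rangle\ge\kappa t/2-O(t^2),$$

which is impossible for small $t$.

So $\operatorname{dist}(\hat z,\Gamma)\ge t/2$ for all sufficiently small $t$. Since $\xi_0$ is small and $g$ is locally Lipschitz-continuous, $\operatorname{dist}(u,\bar U)\ge\gamma t$ with $\gamma>0$ independent of $\theta$. As $\theta$ can be arbitrarily small, (1.5) fails. ∎

**Example 3.1** Let $V$ be the symmetric $2\times2$ matrices. Player 1 chooses $X_1\in V$ to minimize $\frac12\|X_1\|^2$. Player 2 chooses $(X_2,\tau)\in V\times\mathbb R$ to minimize $\frac12\|X_2\|^2+\frac12\tau^2$. They share the constraint

$$g(x)=X_1+X_2+\tau I-\operatorname{diag}(\alpha+2\beta,\beta)\succeq0,\qquad \alpha,\beta>0.$$

The equation $F(u)=0$ says that $X_j=\mu_j$ and $\tau=\operatorname{tr}\mu_2$.

Let $E=\operatorname{diag}(1,0)$, and let $E'$ have zero diagonal and unit off-diagonal entries. The multipliers $\bar\mu_1=\alpha E$ and $\bar\mu_2=\beta E$ define a solution with $g(\bar x)=0$. Here

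$$\operatorname{im}D(\bar z)=\{(0,\ \lambda_1E+\alpha\theta E',\ \lambda_2E+\beta\theta E')\mid\lambda_1,\lambda_2,\theta\in\mathbb R\}.$$

After eliminating $x$, regularity means that $E$, $E+I$ and $(\alpha+\beta)E'$ span $V$, which they do. Hence $\bar u$ is stable and (3.1) holds.

For small $t>0$, let $v_1=(1,\beta t)$ and $v_2=(1,-\alpha t)$, and define $u(t)$ by $F(u(t))=0$ and

$$\mu_1=(\alpha-2t)v_1v_1^{\rm T},\qquad \mu_2=(\beta+t)v_2v_2^{\rm T}.$$

Then $g(x)=\operatorname{diag}(0,t)+O(t^2)$. For each $j$, this matrix is within $O(t^2)$ of $t$ times the projector onto $v_j^\perp$. Thus $\|\Phi(u(t))\|=O(t^2)$.

A solution within $o(t)$ of $u(t)$ would have a nonzero constraint matrix, and hence proportional multipliers. But the ratios of their $(1,2)$ entries to their $(1,1)$ entries would be $\beta t+o(t)$ and $-\alpha t+o(t)$. Therefore $\operatorname{dist}(u(t),\bar U)\ge\gamma t$ for some $\gamma>0$. The exponent $1/2$ in Corollary 3.1 is thus sharp.

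Any locally Lipschitz function vanishing on complementary pairs is $O(t^2)$ at $(g(x),\mu_1)$, $(g(x),\mu_2)$ and $(g(x),\mu_1+\mu_2)$. So neither the Fischer–Burmeister function nor an extra residual for the sum of the multipliers can replace $\rho$.

Nor does a small canonical perturbation help. It only translates $x$ and changes the constant matrix, which an orthogonal change of basis returns to the form above.

## 4 Newton-type methods

The mappings $\Pi$ and $R$ lead to a method that enforces complementarity once and then preserves it. Given $u^0=(x^0,\mu^0)$, set

$$w^0=\big(x^0,\Pi(g(x^0),\mu^0)\big)\in\Omega. \tag{4.1}$$

For $k=0,1,\ldots$, solve a linear system for $\lambda^k$ and update:

$$J(w^k)J(w^k)^*\lambda^k=-H(w^k),\qquad w^{k+1}=G\big(w^k,\,J(w^k)^*\lambda^k\big). \tag{4.2}$$

This is the least-norm Newton step of [2], taken in the variables $(d,\xi)$. The multiplicative update resembles affine scaling. No tolerance for identifying active sets or ranks is needed, and all iterates stay in $\Omega$ by Lemma 2.2(a).

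**Theorem 4.1** *Let the data be $C^2$ near $\bar x$ with Lipschitz-continuous second derivatives, and let $\bar u$ be a regular solution of (1.2). For every $u^0$ close enough to $\bar u$, the scheme (4.1), (4.2) is well-defined, and $\{w^k\}$ converges Q-quadratically to a point $(x^*,g(x^*),\mu^*)$ with $u^*=(x^*,\mu^*)\in\bar U$. Moreover, $\|u^*-u^0\|=O(\Psi(u^0))$ as $u^0\to\bar u$.*

**Proof.** Near $\bar w$, the operator $J(w)J(w)^*$ has a uniformly bounded inverse. The step $\eta=J(w)^*\lambda$ therefore satisfies $J(w)\eta=-H(w)$ and $\|\eta\|=O(\|H(w)\|)$.

The composition $H\circ G$ has a Lipschitz-continuous derivative near $(\bar w,0)$. Hence there is $C>0$ such that, for all $w\in\Omega$ in a ball around $\bar w$, the next iterate $w^+$ satisfies

$$\|w^+-w\|\le C\|H(w)\|,\qquad \|H(w^+)\|\le C\|H(w)\|^2. \tag{4.3}$$

By Theorem 2.1,

$$\|w^0-(x^0,g(x^0),\mu^0)\|+\|H(w^0)\|=O(\Psi(u^0)). \tag{4.4}$$

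Thus, for $u^0$ close to $\bar u$, we have $C\|H(w^0)\|\le1/2$, and the ball contains all points within $2C\|H(w^0)\|$ of $w^0$. By induction, the iterates stay in the ball and the residual is at least halved at each step. They therefore converge to some $w^*\in S(0)$, and

$$\|w^k-w^*\|\le2C\|H(w^k)\|.$$

With $k=0$ and (4.4), this gives the estimate for $u^*$. If $\ell$ is a Lipschitz constant of $H$ on the ball, then

$$\|w^{k+1}-w^*\|\le2C^2\|H(w^k)\|^2\le2C^2\ell^2\|w^k-w^*\|^2.\qquad ∎$$

**Corollary 4.1** *For $C^\infty$ data and almost every $\sigma$, the scheme (4.1), (4.2) applied to the perturbed game is locally Q-quadratically convergent near every solution of (1.3).*

This follows from Theorems 3.3 and 4.1.

**Remark 4.1** Theorem 4.1 applies to Example 3.1, where any convergence theory that assumes (1.5) is unavailable. For inequality constraints, its regularity assumption is that of [15, Theorem 4.1], but a linear system replaces the linear program at each iteration. The methods based on linear systems in [15] require strict complementarity. For inequalities, [13] allows a weaker constant rank assumption, with inequality-constrained subproblems.

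If only upper Lipschitz stability is known, one can use the constrained Levenberg–Marquardt iteration [16] on $\Omega$. Starting from (4.1), and as long as $H(w^k)\ne0$, take any global minimizer

$$w^{k+1}\in\operatorname*{argmin}_{w\in\Omega}\ \|H(w^k)+H'(w^k)(w-w^k)\|^2+\|H(w^k)\|^2\|w-w^k\|^2. \tag{4.5}$$

This subproblem is nonconvex, and we make no claim that it can be solved efficiently. The next result, proved by the standard argument for such methods, serves to complete the chain of equivalences.

**Theorem 4.2** *Under the smoothness assumptions of Theorem 4.1, the following are equivalent for $\bar u\in\bar U$:*

*(a) $\bar u$ is upper Lipschitz stable;*

*(b) the error bound (3.1) holds;*

*(c) the conclusions of Theorem 4.1, including the estimate for $\|u^*-u^0\|$, hold for the scheme (4.1), (4.5).*

**Proof.** Theorem 3.1 gives the equivalence of (a) and (b). The estimate for $\|u^*-u^0\|$ shows that (c) implies (b).

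Assume (a), and let $w\in\Omega$ be near $\bar w$, with $\varepsilon=\|H(w)\|>0$. The subproblem at $w$ has a solution $w^+$, because its objective is coercive and $\Omega$ is closed.

Since $w\in S(H(w))$, stability provides $\hat w\in S(0)$ with $\|\hat w-w\|=O(\varepsilon)$. The objective value at $\hat w$, and hence at $w^+$, is $O(\varepsilon^4)$. Therefore

$$\|w^+-w\|=O(\varepsilon),\qquad \|H(w)+H'(w)(w^+-w)\|=O(\varepsilon^2).$$

This gives (4.3), and the rest of the proof of Theorem 4.1 applies unchanged. ∎
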